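\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cT{\mathcal{T}}
\newcommand\cV{\mathcal{V}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Causal identifiability under mean independence]{A short proof of causal
identifiability under mean independence and linearity}
\author{Claude}
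\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Linear acyclic models can be identified even when their disturbances are
dependent. Mesters, Ribot, Seigal and Zwiernik proved that, under moment
restrictions implied by one-sided mean independence, the covariance and one
higher moment tensor generically determine the coefficient matrix. We give a
proof that uses neither source nodes nor recursion. The covariance leaves
finitely many candidate matrices, and each wrong candidate is ruled out at the
last column where it differs from the true one. The argument applies to all
edge weights and variances, and the restrictions need not follow the direction
of the causal order.
\end{abstract}

\maketitle

\section{Introduction}

A basic question in causal discovery is whether observational data determine
the directed acyclic graph (DAG) of a linear structural equation model. The
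covariance matrix does not, since every order of the variables fits it exactly.
The Linear Non-Gaussian Acyclic Model (LiNGAM) of \citet{lingam} removes the
ambiguity by requiring independent non-Gaussian disturbances. Independence,
however, excludes effects as ordinary as a shared random scale.

\citet{mrsz} showed that much less is needed. In their Linear Mean-Independent
Acyclic Model (LiMIAM), a disturbance has conditional mean zero given any
single disturbance that can precede it in a causal order. Their main result,
Theorem~3.6, states that the consequences of this condition for the moments of
orders $2$ and $d$, for any one $d\ge3$, generically identify the coefficient
matrix. The only earlier proof we know is theirs, which follows the plan of
DirectLiNGAM \citep{direct}. It shows that a moment score vanishes at source
nodes, and uses a sum over directed paths to show that the score is generically
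nonzero elsewhere. It then checks that regressing out a source preserves the
model, recurses, and collects the exceptional sets of all the reduced models.
Finally, it obtains the coefficients by regression.

We start from that last step and replace the others by one observation.
Regression gives one candidate matrix for each order. If a candidate is wrong,
consider the last column $k$ in which it is wrong. The $k$-th disturbance then
appears in two of the candidate's residuals, so its $d$-th moment appears in a
cross-moment that the model requires to be zero. This is a nontrivial linear
equation on the moments, and so it generically fails.

The proof gives more than the original statement. Genericity is needed only in
the $d$-th moments of the individual disturbances. Moreover, it is enough that
each pair of disturbances satisfies the moment restriction in one of its two
directions, which may be unknown and unrelated to the DAG.

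Our argument draws on several earlier ideas. That a covariance matrix admits
one DAG model per order is classical; see, for example,
\citet[Section~2.3]{aragam} and \citet{raskutti}. Showing that a polynomial is
nonzero by varying the top moment of a disturbance is the method of
\citet[Lemma~3.5]{mrsz} and, before them, of \citet[Theorem~1]{wang}. The
closest relative of our choice of column is in the proof of
\citet[Corollary~2]{wang}. There, within a source-removal argument for
independent disturbances, a last parent of a node is chosen so that paths
cannot cancel, which also makes genericity of the edge weights unnecessary. Our
contribution is to make such a choice in the \emph{difference} of two
coefficient matrices, which compares two whole models in one step. When mean
independence holds in both directions for every pair, identifiability also
follows from the component analysis of \citet{rsz}. We do not rely on any of
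these results.

Section~\ref{sec:model} sets up the model and works through two variables.
Section~\ref{sec:ident} contains the entire proof. In Section~\ref{sec:source}
we recover, as a corollary, the recursive procedure that accompanies the
original theorem. Appendix~\ref{sec:realizable} checks that genericity of
moments is meaningful for actual distributions.

\section{Motivation: moment zeros and the residuals of a wrong order}
\label{sec:model}

\subsection{Linear acyclic models and moment assumptions}

Let $X=(X_1,\dots,X_p)$ satisfy
\begin{equation}\label{eq:sem}
X=BX+\eps,
\end{equation}
where $B_{ij}\ne0$ exactly when $j\to i$ is an edge of a DAG $\cG$. An order of
the indices is \emph{compatible} with $B$ if $j$ precedes $i$ whenever
$B_{ij}\neq0$. The notation $j\preceq i$ means that $j$ is $i$ or one of its
ancestors, and $\mu_r(Y)=\E[Y^{\otimes r}]$ is the $r$-th moment tensor of $Y$.
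Fix an integer $d\ge3$. The following is Assumption~3.2 of \citet{mrsz}.

\begin{assumption}[Finite-order LiMIAM]\label{ass:limiam}
The disturbances in \eqref{eq:sem} are centered and uncorrelated, with positive
variances and finite $d$-th moments, and
\begin{equation}\label{eq:ordered}
\E[\eps_i^{d-1}\eps_j]=0\qquad\text{if } j\not\preceq i.
\end{equation}
\end{assumption}

Two nodes cannot be ancestors of each other, so the next assumption is weaker.

\begin{assumption}[Unordered moment zeros]\label{ass:unordered}
Assumption~\ref{ass:limiam} holds with \eqref{eq:ordered} replaced by
\begin{equation}\label{eq:unordered}
\E[\eps_i^{d-1}\eps_j]=0\quad\text{or}\quad\E[\eps_j^{d-1}\eps_i]=0,
\qquad\text{for each } i\ne j.
\end{equation}
\end{assumption}

To define genericity, fix $\cG$ and a set $W$ of ordered pairs of distinct
indices that contains at least one of $(i,j)$ and $(j,i)$ for each $i\neq j$.
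Let $\cV_d(W)$ be the linear space of symmetric order-$d$ tensors $\cT$ with
$\cT_{i,\dots,i,j}=0$ for $(i,j)\in W$. Assumption~\ref{ass:limiam} is the case
$W=\{(i,j):j\not\preceq i\}$. The parameters are
\[
(B,D,\cT),\qquad D=\mu_2(\eps)\text{ positive diagonal},\qquad
\cT=\mu_d(\eps)\in\cV_d(W),
\]
and they range over an open subset $\Theta$ of a Euclidean space. The
\emph{pure moments} $m_k=\E[\eps_k^d]$ are among its coordinates. Moments of
orders $2$ and $d$ of linear forms in $\eps$ are computed from $D$ and $\cT$ by
expanding the product, so they are defined on all of $\Theta$.

We call $B$ \emph{identifiable} at $(B,D,\cT)$ if every parameter
$(B',D',\cT')$, for any $\cG'$ and $W'$, that gives the same pair
$(\mu_2(X),\mu_d(X))$ has $B'=B$. It is \emph{generically identifiable} if this
holds outside a proper algebraic subset of $\Theta$, and hence outside a set of
measure zero.

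\subsection{Two variables}

The mechanism of the proof is visible when $p=2$.

\begin{example}\label{ex:two}
Let $X_1=\eps_1$ and $X_2=X_1+\eps_2$, with $D=I$, $d=4$ and
$\E[\eps_1^3\eps_2]=0$. The only other acyclic model with the same covariance
regresses $X_1$ on $X_2$. Its disturbances are
\[
\eta_1=X_1-\tfrac12X_2=\tfrac12(\eps_1-\eps_2),\qquad
\eta_2=X_2=\eps_1+\eps_2.
\]
Both contain $\eps_2$, and so $m_2$ appears in both cross-moments:
\[
\E[\eta_2^3\eta_1]=\tfrac12\bigl(m_1-m_2-2\E[\eps_1\eps_2^3]\bigr),\qquad
\E[\eta_1^3\eta_2]=\tfrac18\bigl(m_1-m_2+2\E[\eps_1\eps_2^3]\bigr).
\]
The reversed model therefore satisfies \eqref{eq:unordered} exactly on two
hyperplanes.
\end{example}

\section{Identification by comparing coefficient matrices}
\label{sec:ident}

We first recall why the covariance leaves finitely many candidates.

\begin{lemma}[One candidate per order]\label{lem:order}
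Let $X$ be centered with positive definite covariance $\Sigma$. Each order
$\pi$ is compatible with exactly one matrix $B^\pi$ for which
$\eta^\pi=(I-B^\pi)X$ has uncorrelated coordinates. This matrix is a rational
function of $\Sigma$.
\end{lemma}

\begin{proof}
Let $\pi$ be compatible with $B'$ and put $\eta=(I-B')X$. If $P$ is the set of
predecessors of $i$, then $\eta_P$ and $X_P$ span the same space, by
triangularity. So $\eta_i$ is uncorrelated with $\eta_P$ if and only if it is
uncorrelated with $X_P$, that is, $B'_{iP}=\Sigma_{iP}\Sigma_{PP}^{-1}$.
\end{proof}

Next we show that every wrong matrix behaves as in Example~\ref{ex:two}.

\begin{lemma}[The last wrong column]\label{lem:column}
Let $X$ satisfy \eqref{eq:sem}, let $B'\ne B$ have zero diagonal, and put
$\eta=(I-B')X$. There are indices $i\ne k$ and a number $\delta\ne0$, depending
only on $B$ and $B'$, such that
\begin{equation}\label{eq:forms}
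\E[\eta_k^{d-1}\eta_i]=\delta\,m_k+\cdots,\qquad
\E[\eta_i^{d-1}\eta_k]=\delta^{d-1}m_k+\cdots,
\end{equation}
where the dots are linear combinations of the other entries of $\mu_d(\eps)$.
\end{lemma}

\begin{proof}
Label the variables so that $B$ is strictly lower triangular. Let $k$ be the
last nonzero column of $B-B'$, and let $\delta=(B-B')_{ik}$ be a nonzero entry
in it. Then $i\ne k$, as $B-B'$ has zero diagonal. In the identity
\[
\eta=\eps+(B-B')X,
\]
the second term involves only $X_1,\dots,X_k$. Of these variables, only $X_k$
contains $\eps_k$, and it does so with coefficient $1$. Hence $\eps_k$ has
coefficient $1$ in $\eta_k$ and coefficient $\delta$ in $\eta_i$. Expanding the
two products gives \eqref{eq:forms}.
\end{proof}

\begin{theorem}[Identification from two moment tensors]\label{thm:main}
Under Assumption~\ref{ass:unordered}, and in particular under
Assumption~\ref{ass:limiam}, the pair $(\mu_2(X),\mu_d(X))$ generically
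identifies $B$. In fact, for every $B$ and $D$, identifiability holds for all
$\cT$ outside a union of at most $2(p!-1)$ hyperplanes in $\cV_d(W)$.
\end{theorem}

\begin{proof}
Fix $B$ and $D$. This fixes the positive definite matrix $\mu_2(X)$, and with
it the candidates $B^\pi$, one of which is $B$. For each $\pi$ with
$B^\pi\ne B$, Lemma~\ref{lem:column} gives two nonzero linear forms
\eqref{eq:forms} on $\cV_d(W)$. Their kernels are the hyperplanes.

Suppose that $(B',D',\cT')$ gives the same observed moments and $B'\ne B$. Then
$\eta=(I-B')X$ has $\mu_2(\eta)=D'$ and $\mu_d(\eta)=\cT'$. Since $D'$ is
diagonal, $B'=B^\pi$ for some $\pi$, by Lemma~\ref{lem:order}. Since $\cT'$
satisfies \eqref{eq:unordered}, one of the two forms attached to $\pi$ vanishes
at $\cT$. So $\cT$ lies on one of the hyperplanes.

Now let $B$ and $D$ vary. Each form above is the restriction of one of the
finitely many rational functions $\E[(\eta^\pi_a)^{d-1}\eta^\pi_b]$ on
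$\Theta$. Discard the functions that vanish identically, and let $\cZ$ be the
union of the zero sets of the rest. Then $\cZ$ is a proper algebraic subset of
$\Theta$, and $B$ is identifiable outside it.
\end{proof}

This completes the proof of \citet[Theorem~3.6]{mrsz}. The matrix $B$ in turn
determines the DAG, its sources and its causal orders. The hypothesis $d\ge3$
was used to vary $\cT$ while holding $D$ fixed.

\begin{remark}
Each form \eqref{eq:forms} involves a pure moment. We may therefore fix the
mixed entries of $\cT$ as well as $B$ and $D$, and the exceptional values of
$(m_1,\dots,m_p)$ still lie on finitely many affine hyperplanes in $\R^p$. So
the theorem holds in any submodel that leaves the pure moments free. This
covers both variants in \citet[Remark~3.8]{mrsz}. Zeros in both directions
correspond to $W$ containing all pairs. If the $d$-th cumulant tensor is
diagonal, then the moments of lower order determine the mixed entries of $\cT$
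and leave the pure ones free.
\end{remark}

\section{Source detection under ordered moment zeros}
\label{sec:source}

Theorem~\ref{thm:main} finds $B$ as the only candidate whose residuals satisfy
\eqref{eq:unordered}. Under Assumption~\ref{ass:limiam}, \citet{mrsz} avoid a
search over all orders by selecting one node at a time. Identifiability does
not depend on this procedure, but its correctness follows from the same two
lemmas.

Let $S$ be the set of nodes selected so far. For $i\notin S$, let $U_i$ be the
residual of $X_i$ after linear regression on $X_S$, and let $R_{i\mid j}$ be
the residual of $U_i$ after regression on $U_j$. A node $j\notin S$
\emph{passes} if
\[
\E[U_j^{d-1}R_{i\mid j}]=0\qquad\text{for all } i\notin S\cup\{j\}.
\]
Up to the factor $\E[U_j^2]$, the left side is their score $S^{(d)}_{ij}$ for
the vector $U$.

\begin{corollary}[Sequential recovery]\label{cor:source}
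Suppose that Assumption~\ref{ass:limiam} holds, that the parameter lies outside
$\cZ$, and that $S$ contains the parents of all its members. Then $j\notin S$
passes if and only if its parents lie in $S$. Hence starting from
$S=\varnothing$ and repeatedly adding a node that passes produces an order
compatible with $B$.
\end{corollary}

\begin{proof}
Label the variables so that $B$ is strictly lower triangular and
$S=\{1,\dots,s\}$. Obtain $\pi$ from $1<\dots<p$ by moving $j$ to position
$s+1$, and put $\eta=\eta^\pi$. Then $U_j=\eta_j$. As $i$ runs over the nodes
after $j$ in $\pi$, both the $R_{i\mid j}$ and the $\eta_i$ span the linear
forms in $X$ that are uncorrelated with $X_{S\cup\{j\}}$. So $j$ passes if and
only if $\E[\eta_j^{d-1}\eta_i]=0$ for all such $i$.

If the parents of $j$ lie in $S$, then $\pi$ is compatible with $B$. Thus
$\eta=\eps$, and $j$ passes by \eqref{eq:ordered}.

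Otherwise $B^\pi\ne B$, and we claim that the last wrong column is $j$. The
rows $i>j$ of the two matrices agree, because $i$ has the same predecessors in
both orders, and the rows $i\le j$ of both vanish beyond column $j$. If column
$j$ also agreed, then $B^\pi$ would be strictly lower triangular, and
Lemma~\ref{lem:order} would give $B^\pi=B$. So the proof of
Lemma~\ref{lem:column} applies with $k=j$. Its index $i$ is not in $S$, since
column $j$ of both matrices vanishes in those rows. By \eqref{eq:forms}, the
function $\E[\eta_j^{d-1}\eta_i]$ is not identically zero. It is therefore
nonzero outside $\cZ$, and $j$ does not pass.
\end{proof}

\begin{remark}
The corollary needs the zeros to follow the DAG. For the graph $1\to2$ with
$W=\{(2,1)\}$, the moment $\E[X_1^{d-1}R_{2\mid1}]=\E[\eps_1^{d-1}\eps_2]$ is a
free parameter, so the true source generically fails the test.
Theorem~\ref{thm:main} still identifies $B$.
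\end{remark}

\section{Conclusion}

Generic identifiability of LiMIAM rests on two facts: the covariance leaves at
most $p!$ coefficient matrices, and each wrong one puts some disturbance into
two residuals. Neither fact involves the direction of mean independence, whose
role is to permit recovery one node at a time. A question for future work is
whether $B$ can be computed in polynomial time under the unordered zeros of
Assumption~\ref{ass:unordered}.

\appendix

\section{Genericity among realizable moments}\label{sec:realizable}

Not every tensor in $\cV_d(W)$ is the moment tensor of a distribution. The
proof of Theorem~\ref{thm:main} is unaffected by this, but one may ask whether
the realizable tensors could all lie on the exceptional hyperplanes. They
cannot, even if we require full mean independence.

\begin{proposition}
For every positive diagonal $D$, there is a nonempty open subset of $\cV_d(W)$
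whose elements have the form $\mu_d(\eps)$, where $\eps$ is bounded and
centered, $\mu_2(\eps)=D$, and $\E[\eps_j\mid\eps_i]=0$ for all $(i,j)\in W$.
\end{proposition}

\begin{proof}
By rescaling coordinates, it suffices to treat $D=I/3$. Let $u$ be uniform on
$[-1,1]^p$, so that $\mu_2(u)=D$ and $\mu_d(u)\in\cV_d(W)$. Put
$L_\alpha(u)=\prod_l L_{\alpha_l}(u_l)$, where $L_n$ is the monic Legendre
polynomial of degree $n$. The coordinates of $\cV_d(W)$ are indexed by the
exponent vectors $\alpha$ of degree $d$ other than $(d-1)e_i+e_j$ for
$(i,j)\in W$. Summing over these $\alpha$, give $\eps$ the density
\[
1+\sum_\alpha c_\alpha L_\alpha
\]
with respect to the law of $u$, where the $c_\alpha$ are small enough to keep
it positive.

For $\beta$ of degree at most $d$, orthogonality shows that
$\E[u^\beta L_\alpha(u)]$ is positive if $\beta=\alpha$ and zero otherwise. So
the density integrates to one, the moments of order less than $d$ are those of
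$u$, and $\mu_d(\eps)$ ranges over a neighborhood of $\mu_d(u)$ in $\cV_d(W)$.

Finally, let $(i,j)\in W$ and let $g$ be bounded and measurable. Then
$\E[u_jg(u_i)]=0$. Also, $\E[u_jg(u_i)L_\alpha(u)]$ vanishes unless
$\alpha_j=1$ and $\alpha_l=0$ for all $l\ne i,j$. These conditions force the
excluded value $\alpha=(d-1)e_i+e_j$. Hence $\E[\eps_jg(\eps_i)]=0$ for every
$g$, that is, $\E[\eps_j\mid\eps_i]=0$.
\end{proof}

\end{document}
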